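# Discount-Free Performance Bounds for Approximate MDP Homomorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the error caused by merging states of a Markov decision process (MDP) that lie within $\varepsilon$ of a representative in the lax bisimulation metric. Taylor et al. (2008) state the bound $2\varepsilon/(1-\gamma)$ for all horizons and policies, and Tao et al. (2025a,b) obtain $\varepsilon/(1-\gamma)$ for optimal values. Both are vacuous once $\varepsilon\ge1-\gamma$. We construct an MDP on the same classes, with temporally extended actions, whose error is at most $\min\{\varepsilon/(1-\gamma),\,6\varepsilon^{1/3}\}$. The guarantee covers every horizon and every policy, and it controls the random running return as well as its mean. We prove that the exponent $1/3$ is optimal for this guarantee. With $2/\varepsilon$ abstract states per class the error falls to $10\sqrt\varepsilon$, and polynomially many more states cannot improve that exponent. We also show that the memoryless policy lifting of Taylor et al. can violate their bound, and we repair it.

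## 1 Introduction

Large MDPs are often simplified by merging states that behave alike. Approximate homomorphisms (Ravindran & Barto, 2004) allow the merged states to match each other with different actions. Building on the bisimulation metrics of Ferns et al. (2004), Taylor et al. (2008) introduced a lax bisimulation metric that measures the quality of such a match. Their performance bound (Theorem 12 there, with Theorem 13 as its limit) compares the original and aggregated MDPs at every horizon. For classes of radius $\varepsilon$, and values scaled to $[0,1]$, it gives the error $2\varepsilon/(1-\gamma)$.

Later bounds keep the factor $1/(1-\gamma)$. Tao et al. (2025a,b) reduce the constant for optimal values to one. Li and Bertsekas (2025) and Rosas (2026) treat soft aggregation. Van Roy (2006) and Petrik and Subramanian (2014) weight states so that only one such factor appears in the loss of the resulting policy. For the expected return at a single infinite horizon, the factor can be avoided with sufficiently long temporally extended actions (Sutton et al., 1999), as in multistep aggregation (Bertsekas, 2012). Such a model need not pay rewards at the right times, so this does not bound the error at finite horizons.

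In this paper, we remove the factor at all horizons and for all policies at once. We show that the optimal discount-free error on a given partition is of order $\varepsilon^{1/3}$, when error is measured along sample paths. Our aggregated MDP has the same classes and discount factor as that of Taylor et al. It differs in that its actions summarize several original steps, and its policies are lifted using memory.

## 2 Background

An MDP $M=\langle S,A,P,R\rangle$ has finitely many states and actions, rewards in $[0,1]$ and a discount factor $\gamma\in(0,1)$. Policies may be randomized and history dependent. Any process that obeys $P$, conditionally on its past states and actions, is the run of a policy: take the conditional law of each action. We may therefore describe policies using private randomness and memory. We write $V_n^\pi$ and $V_n$ for the $n$-step discounted value of $\pi$ and the optimal one, allowing $n=\infty$.

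Fix $c_r>0$ and $c_p\ge\gamma$ with $c_r+c_p\le1$, so that $c_r\le1-\gamma$. The *lax bisimulation metric* $d$ is the pseudometric for which $d(s,u)$ is the Hausdorff distance between $\{s\}\times A$ and $\{u\}\times A$ under the cost
$$c_r|R(s,a)-R(u,b)|+c_pK(d)(P(s,a,\cdot),P(u,b,\cdot)).$$
Here $K(d)$ is the Kantorovich distance. Thus for all $s,u,a$ there are an action $b$ and a coupling $(s',u')$ of the successors such that
$$c_r|R(s,a)-R(u,b)|+\gamma\,E\,d(s',u')\le d(s,u).\tag{1}$$

Throughout, $S$ is partitioned into $k$ classes, $\rho(s)$ is the class of $s$, and each class $C$ has a representative $z_C\in C$. The partition has *radius at most* $\varepsilon\in(0,1]$, meaning that $d(s,z_{\rho(s)})\le\varepsilon$ for all $s$.

Taylor et al. choose action relabelings $g_s$ consistent with $d$ and average the model uniformly over each class. They lift a policy $\pi'$ to $\pi(s)=g_s(\pi'(\rho(s)))$. Their theorem asserts, for all $s$, $n$ and $\pi'$, that
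$$c_r|V_n(\rho(s))-V_n(s)|\le\eta,\qquad c_r|V_n^{\pi'}(\rho(s))-V_n^\pi(s)|\le\eta\tag{2}$$
with $\eta=2\varepsilon/(1-\gamma)$. Section 6 shows that the second inequality can fail for this lifting.

## 3 Lifting policies

We work with a guarantee that implies (2). The *running return* of a reward sequence is $G_n=c_r\sum_{t<n}\gamma^tr_t\in[0,1]$. Two runs are *within $\eta$* if they have a coupling with
$$E\sup_n|G_n-G'_n|\le\eta.$$
Couplings can be glued, so this notion obeys the triangle inequality.

**Definition 1.** An MDP $M'$ with discount $\gamma$, together with a map $\rho$ from $S$ to its states, is an *$\eta$-image* of $M$ if the following holds for every $s$. For each policy of either MDP there is a policy of the other such that their runs, from $s$ in $M$ and $\rho(s)$ in $M'$, are within $\eta$. We call the matching policy a *lifting* if it is in $M$, and a *projection* if it is in $M'$.

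An $\eta$-image satisfies (2) for all $n\le\infty$. In particular, the lifting $\pi$ of an optimal policy has $c_r(V_\infty(s)-V^\pi_\infty(s))\le2\eta$.

We compare $M$ with its images through an intermediate process.

**Definition 2.** Let $\beta_t\in[0,1]$ and $\beta_0=1$. The *reset process* evolves like $M$, with one change. Before the action at time $t$, with probability $\beta_t$ and independently of the past, its state is replaced by the representative of its class. Policies observe the resets. We put $\kappa=\sum_t\gamma^t\beta_t$.

The next lemma transfers policies along couplings, an idea used by Pflug and Pichler (2012) and Haesaert et al. (2017).

**Lemma 3.** *For each policy of $M$ there is a policy of the reset process, and conversely, such that their runs from $s$ are within $\varepsilon\kappa$.*

*Proof:* Let $s_t$ be the state of $M$. Let $\tilde y_t$ and $y_t$ be the states of the reset process before and after the possible reset. The given policy chooses its action from its own history. The other process answers with the action supplied by (1) for the pair $s_t,y_t$, and we draw $(s_{t+1},\tilde y_{t+1})$ from the corresponding coupling. Both processes have the correct transition laws.

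Put $e_t=E\,d(s_t,\tilde y_t)$, so that $e_0=0$. Then
$$c_rE|r_t-r'_t|+\gamma e_{t+1}\le E\,d(s_t,y_t)\le e_t+\varepsilon\beta_t.$$
Multiplying by $\gamma^t$ and summing gives $c_rE\sum_t\gamma^t|r_t-r_t'|\le\varepsilon\kappa$. ⋄

This argument repairs the theorem of Taylor et al. At every step, reset to a uniform member $u$ of the current class $C$ and play $g_u(\pi'(C))$. This reproduces the class transitions and expected rewards of their aggregated MDP. Each reset costs at most $2\varepsilon$, so the policy that tracks this process satisfies the second inequality in (2) with $\eta=2\varepsilon/(1-\gamma)$.

To do better we will reset rarely. The intervals between resets then have to be matched with abstract intervals of different lengths.

**Lemma 4.** *Cut two random reward sequences into blocks. Let the $j$th blocks have lengths $N_j,N_j'\ge1$ and reward sums $X_j,X_j'$, adapted to a filtration $(\mathcal F_j)$. Put*
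$$\tau_j=\sum_{i\le j}N_i,\quad \kappa=E\sum_{j\ge0}\gamma^{\tau_j},\quad Z_j=\tfrac12(N_j-N_j'),\quad Y_j=X_j-X_j'-Z_j.$$
*Suppose that, given $\mathcal F_{j-1}$, the variable $Z_j$ has mean zero and variance at most $z^2$, while $Y_j$ has mean in $[-b,b]$ and variance at most $y^2$. Then*
$$E\sup_n|G_n-G_n'|\le c_r\big(b\kappa+2(y+z)\sqrt\kappa+w\big).$$
*Here one may take $w=\ell$ if all $N_j\le\ell$, and $w=\ell\sqrt\kappa$ if all $E[N_j^2\mid\mathcal F_{j-1}]\le\ell^2$.*

*Proof:* Let $F(n)=\sum_{t<n}(r_t-\frac12)$, and define $F'$ likewise. Both are $\frac12$-Lipschitz. Take an independent time $\zeta$ with $\Pr(\zeta>t)=\gamma^t$. Then
$$G_n-G_n'=c_rE_\zeta\big[F(n\wedge\zeta)-F'(n\wedge\zeta)\big].\tag{3}$$
Let $J=\min\{j:\tau_j\ge\zeta\}$, so that $EJ=\kappa$. Each $1\le n\le\zeta$ lies in $(\tau_{j-1},\tau_j]$ for some $j\le J$, and
$$|F(n)-F'(n)|\le N_j+|F(\tau_j)-F'(\tau_j)|\le N_j+\Big|\sum_{i\le j}Y_i\Big|+\Big|\sum_{i\le j}Z_i\Big|.$$

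After $\zeta$ is adjoined to the filtration, $J$ is a stopping time. Doob's $L^2$ inequality bounds the expected maxima over $j\le J$ of the last two terms by $b\kappa+2y\sqrt\kappa$ and $2z\sqrt\kappa$. For the first term, use either $N_j\le\ell$ or $E\max_{j\le J}N_j\le(E\sum_{j\le J}N_j^2)^{1/2}\le\ell\sqrt\kappa$. ⋄

## 4 State aggregation

We now define an aggregated MDP that changes class with probability at most $\beta$ per step.

**Definition 5.** Let $0<\beta\le1$. An *excursion* from $C$ under $\sigma:S\to A$ runs $\sigma$ in $M$ from $z_C$ for $N$ steps, where $N\ge1$ is an independent geometric variable of mean $1/\beta$. Let $X$ be its undiscounted reward sum and $p(C,\sigma,\cdot)$ the law of the class it reaches. The *slow aggregation* $M_\beta$ has the classes as states, the maps $\sigma$ as actions, and
$$R'(C,\sigma)=\beta\,EX,\qquad P'(C,\sigma,D)=(1-\beta)\mathbf 1[D=C]+\beta\,p(C,\sigma,D).$$

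Its rewards lie in $[0,1]$. The model $M_1$ is the usual one built from representatives. For $\beta<1$ the construction is a controlled, aggregated analogue of the Yosida approximation (Ethier & Kurtz, 1986). Cipollone et al. (2025) also use self-loops to represent the duration of abstract actions.

**Theorem 6.** *The MDP $M_1$ is an $\varepsilon/(1-\gamma)$-image of $M$. For $\beta=\min\{1,\,2(1-\gamma)\varepsilon^{-2/3}\}$, the MDP $M_\beta$ is a $6\varepsilon^{1/3}$-image of $M$. Hence an MDP on the given classes satisfies (2), at all horizons and for all its policies, with*
$$\eta=\min\Big\{\frac{\varepsilon}{1-\gamma},\ 6\varepsilon^{1/3}\Big\}.$$

*Proof:* Use the reset process with $\beta_t=\beta$ for $t\ge1$, so that $\kappa=1+\beta\gamma/(1-\gamma)$. For $\beta=1$, its sequences of classes and rewards are exactly those of $M_1$, and Lemma 3 gives the first claim.

If the prescribed $\beta$ equals 1, then $\varepsilon/(1-\gamma)\le2\varepsilon^{1/3}$. If $\varepsilon>1/216$, then $6\varepsilon^{1/3}>1$. We may therefore assume $\beta=(1-\gamma)x$ with $x=2\varepsilon^{-2/3}\ge72$.

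Generate $M_\beta$ by tossing a coin of bias $\beta$ after each action. On tails it stays put. On heads it draws the next class from $p$, and a block ends. Blocks of the reset process end at resets. We couple the two processes block by block, starting each pair of blocks in a common class $C$. Primes refer to $M_\beta$, and $\mathcal F_j$ contains everything generated in the first $j$ pairs of blocks.

*Lifting.* Run the given policy of $M_\beta$ until heads, and let $\sigma_1,\dots,\sigma_{N'_j}$ be its actions. Produce the next class by running a fresh excursion from $C$ under $\sigma_{N_j'}$. These excursions, concatenated, form a run of the reset process. Conditionally on $\mathcal F_{j-1}$,
$$EX_j=\frac1\beta\sum_iE\big[\mathbf 1[N_j'=i]R'(C,\sigma_i)\big]=\sum_iE\big[\mathbf 1[N_j'\ge i]R'(C,\sigma_i)\big]=EX_j'.$$

*Projection.* Given its past, the next block of the reset process follows some policy of $M$ from $z_C$ for an independent geometric time. Its expected reward sum and the law of its final class are linear in that policy's $(1-\beta)$-discounted state-action occupancy measure. Every linear function of this measure is maximized by a deterministic stationary policy (Puterman, 1994). By separation, the measure is a mixture of the measures of such policies.

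Draw $\sigma$ from this mixture, play it in $M_\beta$ until heads, and let $D$ be the class drawn. Then draw the block of the reset process from its conditional law given that it ends in $D$. Since $D$ has the correct law, so does the block. Again $X_j$ and $X'_j$ have equal conditional means.

*The estimate.* In both couplings, $N_j$ and $N'_j$ are conditionally independent geometric variables of mean $1/\beta$. Also $|Y_j|\le(N_j+N_j')/2$. Lemma 4 therefore applies with
$$b=0,\qquad y^2=\frac3{2\beta^2},\qquad z^2=\frac1{2\beta^2},\qquad \ell^2=\frac2{\beta^2}.$$
We have $2y+2z+\ell<5.3/\beta$ and $\kappa\le1+x\le\frac{73}{72}x$. Adding the error from Lemma 3 gives at most
$$\varepsilon\kappa+\frac{5.3\sqrt\kappa}{x}\le\frac{73}{72}\Big(2+\frac{5.3}{\sqrt2}\Big)\varepsilon^{1/3}<6\varepsilon^{1/3}.\qquad\diamond$$

The action set of $M_\beta$ is large, but (2) needs only a small part of it.

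**Corollary 7.** *There is an MDP on the $k$ classes, with $\lceil2/\varepsilon\rceil$ actions, that satisfies (2) with $\eta=7\varepsilon^{1/3}$.*

*Proof:* Let $m=\lceil2/\varepsilon\rceil$, and let $V_n'$ be the optimal values of $M_\beta$. Group the integers $n\ge0$ according to $\lceil m\gamma^n\rceil$. For the least member $n_0$ of each group, keep in each class one action that is greedy for $V'_{n_0}$.

For $n$ in that group, $0\le V_n'-V'_{n_0}\le1/(m(1-\gamma))$. Actions affect only a fraction $\beta$ of the transition probability, so the retained action is within $\beta/(m(1-\gamma))$ of greedy for $V'_n$. By induction on $n$, the restriction lowers $c_rV'_n$ by at most $c_r\beta/(m(1-\gamma)^2)\le\varepsilon^{1/3}$. Its policies lift as policies of $M_\beta$. ⋄

A better rate is possible if each class is given extra states that act as an Erlang clock.

**Theorem 8.** *$M$ has a $10\sqrt\varepsilon$-image with at most $2k/\varepsilon$ states.*

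*Proof:* If $\varepsilon>1/100$ or $1-\gamma\ge\sqrt\varepsilon$, use $M_1$. Otherwise put
$$\ell=\lceil\sqrt\varepsilon/(1-\gamma)\rceil,\qquad L=\lceil1/\sqrt\varepsilon\rceil,\qquad h=\min(L,\ell).$$
The actions are *plans*, that is, deterministic history-dependent rules for $\ell$ steps. To *execute* a plan at $C$, run it in $M$ from $z_C$. Record the class $D$ reached and the number $\theta=\lfloor LX/\ell\rfloor/L$, where $X$ is the reward sum.

The states are the classes and the triples $(D,\theta,i)$ with $1\le i\le h$. There are at most $k(1+L(L+1))\le2k/\varepsilon$ of them. A class $C$ pays zero, executes the chosen plan, and moves to the resulting $(D,\theta,1)$. A triple $(C,\theta,i)$ pays $\theta$ and advances with probability $h/\ell$, otherwise staying put. For $i<h$ it advances to $(C,\theta,i+1)$. For $i=h$ it advances by executing the current plan at $C$ and moving to the resulting $(D,\theta',1)$.

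The executions, concatenated, form a run of the process that resets every $\ell$ steps. Conversely, within each block any policy of that process is a mixture of plans, so all its runs arise in this way.

Discard the first abstract reward, at a cost of at most $c_r\le\sqrt\varepsilon$ by (3). The time $N'_j$ spent in triples after the $j$th execution is independent of that execution and its past. It has mean $\ell$ and variance at most $\ell^2/L$. Moreover,
$$Y_j=(X_j-\ell\theta_j)+(\theta_j-\tfrac12)(\ell-N_j'),\qquad0\le X_j-\ell\theta_j\le\ell/L.$$
So Lemma 4 applies with $b=\ell/L$, $y=2z=\ell/\sqrt L$ and $w=\ell$.

Put $x=\ell(1-\gamma)\in[\sqrt\varepsilon,2\sqrt\varepsilon]$. Then $\kappa=1/(1-\gamma^\ell)\le1+1/x$, and $x\kappa\le1.2$. Including Lemma 3, the total error is at most
$$\varepsilon\kappa+\sqrt\varepsilon+\frac{x\kappa}L+3x\sqrt{\kappa/L}+x\le(1.1+1+1.2+3\sqrt{2.4}+2)\sqrt\varepsilon<10\sqrt\varepsilon.\qquad\diamond$$

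## 5 Lower bounds

We now show that both exponents are optimal. In this section and the next, $c_p=\gamma$ and $c_r=1-\gamma$.

The first proof rests on a conflict. An image must visit many classes in order to keep time, an effect known for phase-type distributions (Aldous & Shepp, 1987). But a class shared by several trajectories lets a policy change trajectory without paying for it. We exploit this by splicing runs, in the manner of Derman and Strauch (1966). We also use Burkholder's (1973) inequality: if $\mu$ is a martingale started at zero and $Q(\mu)=(\sum_t(\mu_{t+1}-\mu_t)^2)^{1/2}$, then
$$\lambda\Pr(Q(\mu)>\lambda)\le3\sup_tE|\mu_t|\qquad(\lambda>0).$$

**Theorem 9.** *For every sufficiently large even $n$, there are an MDP and a partition of radius at most $\varepsilon=n^{-3/2}$ such that no MDP on the classes, with state map $\rho$, is a $10^{-5}\varepsilon^{1/3}$-image.*

*Proof:* Let $q=4000$ and $\gamma^n=\frac12$, so that $1/(2n)\le c_r\le1/n$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform over states and policies.

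*The MDP.* A *lane* is a word $x\in[q]^n$. Extend each lane to a word $\hat x\in[q]^{5n}$ beginning with $x$, so that distinct extensions differ in at least $n$ places. The last $4n$ letters can be chosen greedily, since each choice excludes at most $2^{4n}q^n\le q^{2n}$ of the $q^{4n}$ possibilities.

There is a state $(i,x)$ for each *layer* $1\le i\le n$ and each lane $x$. It has two kinds of actions.

- *Write $v\in[q]$.* This sets $x_i$ to $v$, giving a lane $x'$. It pays $1$ if $x'=x$ and $1-n^{-1/2}$ otherwise. If $i<n$, it leads to $(i+1,x')$. If $i=n$, it emits the label $(j,\hat x'_j)$ with $j$ uniform in $[5n]$.
- *Exit with $j\in[n]$.* This pays $1$ and emits the label $(i,j,x_j)$, with $x_j$ replaced by a blank if $j=i$.

To emit a label is to enter a deterministic chain that spells it in rewards. Put $\omega=2^{-7(q+2)}$ and take $\lceil n^{1/3}\rceil$ equally spaced levels spanning $[\frac18,\frac{1+\omega}8]$. There are $O(n^2)$ labels, so each can be given its own sequence of seven levels. Its chain pays each level for $(q+2)n$ steps. It then pays a constant in $[0,\frac18]$ forever, chosen so that the chain's total return $G_\infty$ is exactly $\frac18$.

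Chain states form singleton classes. The other classes, called *switches*, consist of the $q$ states of layer $i$ that agree outside coordinate $i$. Within a switch, equal actions have equal transition laws, so the radius is at most $c_rn^{-1/2}\le\varepsilon$. A switch is *on lane $x$* if it contains some $(i,x)$.

The *straight* policy, which never exits or changes lane, is optimal. From $(1,x)$ its return is always $\frac9{16}$. Define
$$\Lambda_x=\{(j,\hat x_j):j\le5n\},\qquad\Gamma_x=\{(j,v):j\le n,\ v\ne x_j\}.$$
A run with $f$ lane changes loses at least $fn^{-1/2}/(4n)$. If it reaches the final lottery, that lottery falls in $\Gamma_x$ with probability $f/(5n)$. Thus every policy from $(1,x)$ satisfies
$$\tfrac9{16}-EG_\infty\ge n^{-1/2}\Pr(\text{label}\in\Gamma_x).\tag{4}$$

Suppose that $M'$ is an $\eta$-image on the classes, with $\eta=10^{-5}n^{-1/2}$. Write $C_t$ for its state at time $t$. Let $\pi_x$ be a projection of the straight policy from $(1,x)$.

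*Step 1: reading labels in $M'$.* For $j=1,\dots,7$, take the discount-weighted average reward over the $n$ steps preceding time $j(q+2)n$, and round it to the nearest level. Call the result the label of the run. This reads correctly any chain entered by time $(q+1)n$. Each window has weight bounded below by a constant, and the levels are $\Omega(n^{-1/3})$ apart.

Now let a run of $M'$ be in a switch $C$ at a time at most $qn$, and let $s\in C$. Suppose its continuation is within $\eta$ of a run of $M$ from $s$. By Markov's inequality, their labels agree with probability $1-O(\eta n^{1/3})=1-o(1)$. So liftings and projections preserve the law of the label up to $o(1)$ in total variation. This has three consequences for the first $n$ steps of a run.

(a) From any switch, any policy reaches a switch of lower layer with probability $o(1)$. Otherwise it could imitate an exit there, producing a label that is impossible in $M$.

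(b) With probability $1-o(1)$, the policy $\pi_x$ visits no switch of any layer $i$ that disagrees with $x$ at a coordinate $j>i$. Otherwise one could follow $\pi_x$ to the first such switch and imitate the exit with $j$. That label is impossible from $(1,x)$.

(c) The same holds for disagreement at a coordinate $j<i$. From such a switch, the label lies in $\Lambda_x$ with probability at most $\frac45+o(1)$. Under $\pi_x$ it lies there with probability $1-o(1)$.

*Step 2: $\pi_x$ visits many switches.* Let $U=c_rV_\infty$ in $M'$, and define the action gap
$$\Delta(C,a)=U(C)-c_rR'(C,a)-\gamma\sum_DP'(C,a,D)U(D)\ge0.$$
Under $\pi_x$, write
$$\Phi_t=G_t'+\gamma^tU(C_t)=\Phi_0+\mu_t-B_t,\qquad B_t=\sum_{u<t}\gamma^u\Delta(C_u,a_u),$$
where $\mu$ is a bounded martingale. Both $|\Phi_0-\frac9{16}|$ and $E|G'_\infty-\frac9{16}|$ are at most $\eta$. Hence $EB_\infty\le2\eta$ and $E|\mu_\infty|\le4\eta$.

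Also $E\max_{t\le n}|G'_t-(1-\gamma^t)|\le\eta$. By the inequalities of Doob and Markov, with probability $1-o(1)$,
$$U(C_t)=1-\tfrac7{16}\gamma^{-t}+o(1)\quad\text{for all }t\le n/2.$$
On this event $U$ falls by more than $\frac16$ and stays above $\frac13$. Chain states have $U\le\frac14+\eta$, so all these $C_t$ are switches. By (b) and (c), they are all on lane $x$ with probability $1-o(1)$.

By the inequalities of Burkholder and Markov, with probability at least $\frac12$ we have both $Q(\mu)\le48\eta$ and $B_\infty\le8\eta$. Then $Q(\Phi)\le n^{-1/2}$. Since
$$\Phi_{t+1}-\Phi_t=\gamma^{t+1}\big(U(C_{t+1})-U(C_t)\big)+\gamma^tc_r\big(r'_t-U(C_t)\big),$$
the increments of $U$ up to time $n/2$ then have Euclidean norm at most $4n^{-1/2}$. If the run visits $m$ distinct classes, erasing its loops leaves at most $m$ increments with the same sum. Cauchy–Schwarz gives $\frac16\le4\sqrt{m/n}$. Thus $m\ge n/576$ with probability at least $\frac12-o(1)$.

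Stop the run at time $T$, the smaller of $n/2$ and the first time it is not at a switch on lane $x$. Say that it *fails* if $C_T$ is not such a switch. This has probability $o(1)$. A *record* is a time $t<T$ at which the layer exceeds all earlier layers, including $t=0$. By (a), each layer skipped by a record is later visited with conditional probability $o(1)$. So the expected number of records is at least $n/1152-o(n)\ge n/1200$.

*Step 3: splicing.* Draw $x$ uniformly and run $\pi_x$ until $T$. Cut the run at its records into *segments*, and mark each segment with its lane and the way it ends. Let $p_x(C)$ be the probability that $\pi_x$ has a record at $C$. Let $\nu_C$ be the conditional law of the lane and the history up to that record, given that there is one.

Define a spliced process in $M'$ as follows. Draw $x^0$ uniformly and follow $\pi_{x^0}$ for one segment. Whenever a segment ends in a record at $C$, draw a fresh lane $x$ and history from $\nu_C$. For the next segment, act as $\pi_x$ would after that history. Stop when a segment ends at its own $T$.

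Given its initial switch, a segment has the same law in the two processes. By induction on the layer of that switch, every marked segment has the same probability of occurring in both. In the spliced process, therefore:

- the probability of failure is $o(1)$;
- the expected duration is at most $n/2$;
- the expected undiscounted sum of action gaps is at most $4\eta$, because $\gamma^t\ge\frac12$ before $T$ in the original runs.

Consider a switch $C$ beyond the first layer with $\sum_xp_x(C)>0$. A segment of lane $x$ ends in a record there with probability $q^{-n}p_x(C)$. The next lane is drawn independently, with probabilities proportional to $p_x(C)$. So the lane changes at $C$ with probability
$$q^{-n}\Big(\sum_xp_x(C)-\frac{\sum_xp_x(C)^2}{\sum_xp_x(C)}\Big)\ge q^{-n}\Big(\sum_xp_x(C)-1\Big).$$
There are $nq^{n-1}$ switches, so the expected number of changes is at least $n/1200-1-n/q$. The changes affect distinct coordinates. Their number is thus the Hamming distance between $x^0$ and the last lane $x^1$.

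Call the spliced run *good* if it does not fail and stops by time $qn$. This has probability at least $1-1/(2q)-o(1)$. Good runs therefore contribute at least $n/1200-3n/(2q)-o(n)\ge n/2400$ to the expected Hamming distance.

A good run stops at a switch containing some $(i,x^1)$. Continue it with a projection of the straight policy from that state, which loses at most $2\eta$ relative to $U$. Continue all other runs optimally. By Step 1, the label lies in $\Gamma_{x^0}$ with probability at least $1/12000-o(1)$. The expected return is at least $EU(C_0)-6\eta\ge\frac9{16}-7\eta$.

Finally, lift this policy for each $x^0$, apply (4), and average. We obtain
$$8\eta\ge n^{-1/2}\big(\tfrac1{12000}-o(1)\big),$$
which is false for large $n$. ⋄

The second lower bound allows any state map. It adapts the discrepancy bound for the inner product (Chor & Goldreich, 1988).

**Theorem 10.** *Given $k'\ge1$ and $\varepsilon$, put $m=\lceil4\log_2(20k'/\varepsilon)\rceil$ and $\ell=2m+1$, and suppose $2\varepsilon\ell\le1$. There is an MDP with one action, partitioned into $2\ell+1$ classes of radius at most $\varepsilon$, such that every $\eta$-image with at most $k'$ states has $\eta\ge\frac1{200}\sqrt{\varepsilon/\ell}$.*

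Thus a number of states polynomial in $k$ and $1/\varepsilon$ still leaves an error $\Omega(\sqrt{\varepsilon/\log(1/\varepsilon)})$.

*Proof:* Put $b=\lceil(2\varepsilon\ell)^{-1/2}\rceil$, so that $b\le\sqrt{2/(\varepsilon\ell)}\le1/\varepsilon$. Let $\gamma=1-1/(2b\ell)$.

The chain produces independent blocks of $\ell$ rewards. A block consists of uniform strings $x,y\in\{0,1\}^m$ and one last reward. That reward is $\langle x,y\rangle\bmod2$ with probability $1/b$, and $\frac12$ otherwise. The states are the nonempty prefixes of $(x,y)$, each paying its last bit, and three end states paying $0,\frac12,1$. Start at an end state, so that the first $b$ blocks occupy times $1,\dots,b\ell$.

Group prefixes by length and last bit, and leave the end states as singletons. End states have the same successor law, so they are within distance $c_r$. Two full strings in one class are therefore within $c_r/b\le\varepsilon$. Appending equal bits extends this bound to shorter prefixes by backward induction.

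Fix a deterministic stationary policy in the image, and round its rewards to the nearest of $0,\frac12,1$. Consider the probability that blocks $1,\dots,j-1$ end in $\frac12$ and block $j$ is the binary word $(x,y,e)$. Conditioning on the state $u$ that follows $x$ expresses it as
$$\sum_uf_{ju}(x)g_u(y,e),\qquad f_{ju},g_u\ge0,\quad\sum_xf_{ju}(x)\le1,\quad\sum_{y,e}g_u(y,e)\le1.$$
Put $\lambda=2^{-3m/4}$. Call $x$ *light* for block $j$ if $f_{ju}(x)\le\lambda$ for all $u$. Call $y$ light if $g_u(y,0)+g_u(y,1)\le\lambda$ for all $u$. In each case, at most a fraction $k'2^{-m/4}\le\frac1{20}$ of strings are not light.

Define a test $\phi$ on the first $b$ blocks by looking at the first one that does not end in $\frac12$. If it exists and is a binary word $(x,y,e)$ with $x$ and $y$ light, set $\phi=(-1)^{e+\langle x,y\rangle}$. Otherwise set $\phi=0$.

In the original chain, $E\phi\ge0.9\,(1-(1-1/b)^b)>0.56$. In the image, the restrictions of $f_{ju}$ and $g_u(\cdot,0)-g_u(\cdot,1)$ to light strings have Euclidean norms at most $\sqrt\lambda$. The matrix $((-1)^{\langle x,y\rangle})$ has operator norm $2^{m/2}$. Hence $|E\phi|\le bk'2^{m/2}\lambda\le0.05$ in the image.

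Under any coupling, the original and rounded rewards therefore differ at some $t\le b\ell$ with probability at least $\frac14$. At that time $|r_t-r_t'|\ge\frac14$ and $\gamma^t\ge\frac12$, so $\sup_n|G_n-G_n'|\ge c_r/16$. Thus
$$\eta\ge\frac{c_r}{64}=\frac1{128b\ell}\ge\frac1{200}\sqrt{\varepsilon/\ell}.\qquad\diamond$$

## 6 Illustration

Consider two states paying 0 and 1, each of which moves to the second with probability $\frac14$ and to the first otherwise. They form one class of radius $\varepsilon=1-\gamma$, and their scaled values tend to $\frac14$ as $\gamma\to1$. Uniform averaging gives the value $\frac12$, and a representative gives 0 or 1. Both earlier constructions thus keep a constant error as $\varepsilon\to0$. The slow aggregation has reward $\beta R(z_C)+(1-\beta)/4$ with $\beta=2\varepsilon^{1/3}$, and its error vanishes.

A second example shows why the lifting had to change. Take $\gamma>10/11$, four states $s,s',u,u'$, and two actions. At $s$, $s'$ and $u$, action 1 pays $\frac12$ and action 2 pays $\frac12-\frac\gamma5$. At $u'$ both pay $1-\gamma$ more. State $s$ is absorbing, and $u,u'$ always lead to $u$. From $s'$, action 1 leads to $s$ and action 2 to $u$.

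The states $s,s',u$ are bisimilar. The partition $\{s,s'\},\{u,u'\}$ has radius $\varepsilon=(1-\gamma)^2$, and the identity relabeling is consistent with $d$. In the uniformly averaged MDP, deviating once from action 1 at $\{s,s'\}$ gains $\frac\gamma4-\frac\gamma5>0$. So the optimal abstract policy $\pi'$ takes action 2 there. Its memoryless lifting $\pi$ plays action 2 at $s$ forever, giving
$$c_r\big(V_\infty^{\pi'}(\rho(s))-V_\infty^\pi(s)\big)\ge\frac\gamma5>2(1-\gamma)=\frac{2\varepsilon}{1-\gamma}.$$
This contradicts the second inequality of Taylor et al. Their argument needs the value function to be Lipschitz for $d$, which holds for optimal values but can fail for the value of a lifted policy.

## 7 Discussion and future work

We showed that classes of radius $(\eta/6)^3$ suffice for error $\eta$ at every horizon, however close $\gamma$ is to one. The earlier bounds require a radius of order $\eta(1-\gamma)$. For running returns, the optimal exponent of $\varepsilon$ is $1/3$ on the given classes and $1/2$ with polynomially many extra states.

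The construction has costs. Finding a greedy action of $M_\beta$ means solving a problem on the original states with effective horizon $1/\beta$. For $\beta<1$, this is a fraction $\varepsilon^{2/3}/2$ of the original horizon. The lifted policy also needs the model and the couplings that define $d$.

Our lower bounds concern Definition 1, and we have not determined the best exponent when only the expected values in (2) are required. It also remains to extend the results to continuous spaces and to models estimated from data.
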